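# SLATER AND ALMOST SURE FM QUALIFICATIONS IN SEPARABLE BANACH SPACES: AN ISOPERIMETRIC CHARACTERIZATION WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^n$, a convex inequality system that is upper semicontinuous over a compact index set and has a Slater point is Farkas–Minkowski (FM), and so admits finitely supported Lagrange multipliers. In infinite dimensions this fails even for smooth linear systems. For every separable Banach space $X$, we determine the seminorms $\|T\cdot\|$ for which a Slater point, interior with respect to the seminorm, restores such multipliers for almost every linear perturbation of any convex objective finite at that point. The criterion is the finiteness of a Cheeger constant $h(T)$. If $h(T)<\infty$, one perturbation law serves all such systems and objectives, with a dimension-free bound on the mean number of multipliers. If $h(T)=\infty$, there are such a system and objective for which almost no perturbation has a finitely supported multiplier. As an application, for infinite-dimensional $X$, all operators from $X$ to $C(\mathbb T^m)$ of Hölder–Zygmund smoothness $s$ meet the criterion if and only if $s>m/p$, where $p$ is the supremal type of $X^*$.

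**Key words.** Slater condition, FM qualification, infinite programming, Cheeger constant, Haar null set, strong Lagrangian duality, Farkas lemma.

**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 46B09, 49Q20, 90C46

## 1. Introduction

Optimal control with state constraints, constrained approximation and robust optimization all lead to a convex system

$$x\in C;\quad f_i(x)\le 0\quad\text{for each } i\in I, \tag{1.1}$$

and to the family of problems

$$\text{Minimize } f(x)-\langle c,x\rangle\quad\text{subject to (1.1)},\qquad c\in X^*. \tag{1.2}$$

Here $C$ is a closed convex subset of a separable Banach space $X$, each $f_i:X\to\mathbb R$ is continuous and convex, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper and convex. A basic question is whether the optimal value can be certified by multipliers attached to finitely many constraints.

The Farkas–Minkowski (FM) qualification says that this is possible for all linear objectives; see [6, 7]. Li, Zhao and Hu [14] showed that in $\mathbb R^n$ it follows from the Slater condition, and from their quasi Slater condition, when $i\mapsto f_i(x)$ is upper semicontinuous on a compact metric space. Their proof rests on Carathéodory's theorem. Slater type conditions in normed spaces were studied by Li and Ng [12] and by Li, Ng, Yao and Zhao [13]. However, a linear system $\langle a(t),x\rangle\le1$ with Hölder coefficients on a cube is never FM if the coefficients span an infinite-dimensional space (Example 3.1). For such systems, no condition can yield finitely many multipliers for every $c$.

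The purpose of this paper is to find exactly which Slater conditions yield them for almost every $c$, in the sense of Haar null sets. Given a bounded linear operator $T:X\to Y$, we require the Slater point to be interior for the seminorm $\|T\cdot\|$. We attach to $T$ an isoperimetric constant $h(T)$ and prove the following alternative.

- If $h(T)<\infty$, then for every upper semicontinuous system with such a Slater point in $C\cap\operatorname{dom}f$, problem (1.2) has a finitely supported multiplier for almost every $c$ (Theorem 3.4).
- If $h(T)=\infty$, then for some such system and objective, it has none for almost every $c$ (Theorem 3.8).

No geometric assumption is made on $X$. The criterion characterizes the class of systems determined by $T$; an individual system may behave well even when $h(T)=\infty$.

The first part replaces Carathéodory's theorem by a dilation argument related to Steiner's formula. For a quadratic objective and Gaussian noise, this idea goes back to Tsirelson's work on infinite-dimensional maximum likelihood [20] and to the degrees of freedom formula of Meyer and Woodroofe [16]. Recently Jiang [10] used random perturbations to obtain sparse mixture estimators from finite samples.

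The second part must defeat every perturbation law, in a space that may have no well-complemented finite-dimensional subspaces. We construct the objective by solving anisotropic mean curvature equations. The solutions are convex by Korevaar's maximum principle [11], which was applied to Cheeger sets and curvature flows in [1, 4]. Cheeger constants of high-dimensional normed spaces appear, for other purposes, in Naor [18].

Our applications are of two kinds. One is to decide when $h(T)<\infty$ for diagonal operators and for the class of operators of a given smoothness, where the answer depends on the type of $X^*$. The other concerns strong Lagrangian duality and the Farkas lemma. It includes an almost sure version, for infinite-dimensional data, of the representer theorems for measures in [2, 3].

Section 2 contains notation and finite-dimensional tools. The characterization is proved in Section 3, and the applications are given in Section 4.

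## 2. Notations and preliminary results

Throughout, $X$ is a separable real Banach space, and $B_E$ is the closed unit ball of a normed space $E$. Measurability in $X^*$ refers to the weak\* Borel sets. Recall that $B_{X^*}$ is weak\* compact and metrizable.

Let $A$ be the solution set of (1.1), and put $F:=\sup_{i\in I}f_i$ and $S_i:=\{x:f_i(x)\le0\}$. As in [14], the system satisfies **USC** on $C$ if $I$ is a compact metric space and $i\mapsto f_i(x)$ is upper semicontinuous for each $x\in C$.

Let $v(c)$ be the optimal value of (1.2). A *finite multiplier* for $c$ is a finitely supported $\lambda:I\to\mathbb R_+$ such that

$$f(x)-\langle c,x\rangle+\sum_{i\in I}\lambda_if_i(x)\ge v(c)\quad\text{for all }x\in C. \tag{2.1}$$

The constraints in its support then suffice to determine $v(c)$. Let $\kappa_f(c)$ be the least size of such a support, with $\kappa_f(c)=\infty$ if there is no finite multiplier. If $v(c)=-\infty$, then $\kappa_f(c)=0$.

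**LEMMA 2.1.** *If **USC** holds on $C$ and $F(x_0)<0$ for some $x_0\in C\cap\operatorname{dom}f$, then $\kappa_f$ is measurable.*

*Proof.* Fix $k$. The function

$$\sup_{x\in C\cap\operatorname{dom}f}\Big\{\langle c,x\rangle-f(x)-\sum_{j=1}^k\lambda_jf_{i_j}(x)\Big\}$$

is lower semicontinuous (lsc) in $(c,\lambda,i)\in X^*\times\mathbb R_+^k\times I^k$, with the weak\* topology on $X^*$. It is at least $\langle c,x_0\rangle-f(x_0)+|F(x_0)|\sum_j\lambda_j$. Hence its minimum over $(\lambda,i)$ is attained and is weak\* lsc on balls. Now $\kappa_f(c)\le k$ exactly when this minimum is at most $-v(c)$, and $-v$ is also weak\* lsc. □

**DEFINITION 2.2.** *A subset of $X^*$ is negligible if it lies in a measurable set $M$ for which some probability measure $\nu$ satisfies $\nu(M+c)=0$ for all $c\in X^*$. A property holds for almost every $c$ if it fails only on a negligible set.*

When $X^*$ is separable, these are the Haar null, or shy, sets of [5, 9]. The union of two negligible sets is negligible, as one sees by convolving the two measures. In particular, a set and its complement cannot both be negligible.

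Let $E$ be a finite-dimensional normed space with a Lebesgue measure, let $K\subseteq E$ be compact, convex and symmetric, and let $\Omega$ be a closed ball centered at $0$. Define

$$J_K(\rho):=\int_E\max_{y\in K}\partial_y\rho(z)\,dz,\qquad h(K,\Omega):=\inf_\rho J_K(\rho),$$

where $\partial_y$ is the directional derivative and $\rho$ runs over the $C^1$ probability densities supported in $\Omega$. By the coarea formula, $h(K,\Omega)$ is the *Cheeger constant*: the infimum, over subsets of $\Omega$, of the ratio of anisotropic perimeter to volume. We have $h(sK,t\Omega)=(s/t)h(K,\Omega)$. By mollification, allowing Lipschitz densities does not change the infimum.

**LEMMA 2.3.**

(a) *If $K$ lies in a subspace $E_0$ of $E$, then $h(K,B_{E_0})\le2h(K,B_E)$.*

(b) *If $R:E\to E'$ is linear and onto, and $\rho'$ is the image of the density $\rho$, then $J_{RK}(\rho')\le J_K(\rho)$. Here $\rho$ may also be Gaussian.*

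(c) *If $W:E\to E$ is linear and $W(B_E)\subseteq K$, then $h(K,B_E)\ge\operatorname{tr}W$.*

*Proof.* Each coset of $E_0$ meets $B_E$ inside a translate of $2B_{E_0}$. Applying the definition on each coset and integrating gives (a). For (b), note that $\partial_{Ry}\rho'$ is the integral of $\partial_y\rho$ over a fiber of $R$. For (c), integration by parts gives $J_K(\rho)\ge-\int\partial_{Wz}\rho(z)\,dz=\operatorname{tr}W$. □

Next let $\psi:E\to\mathbb R$ be differentiable and strictly convex, and let $q$ be a polyhedral convex function with nonempty compact domain. For $z\in E$, set

$$y(z):=\operatorname*{argmin}_y\,\{\psi(z-y)+q(y)\}. \tag{2.2}$$

This point is unique, depends continuously on $z$, and is characterized by $\nabla\psi(z-y)\in\partial q(y)$.

The *cells* of $q$ are the classes of points of $\operatorname{dom}q$ with a common subdifferential. They are the projections of the relative interiors of the bounded faces of $\operatorname{epi}q$. Thus they are finitely many relatively open polytopes, and $q$ is affine on each. Let $N(z)$ be the dimension of the cell containing $y(z)$. The union of the cells of dimension at most $k$ is closed, so $N$ is lsc.

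**LEMMA 2.4.**

(a) *If $M$ is a subspace of dimension at most $k$, then $\{z:N(z)>k,\ y(z)\in M\}$ has measure zero.*

(b) *If $\operatorname{dom}q\subseteq K$, then $\int N\rho\le J_K(\rho)$ for every compactly supported $C^1$ probability density $\rho$.*

*Proof.* Let $\Gamma$ be a cell, let $L_\Gamma$ be the subspace parallel to its affine hull, and put $U_\Gamma:=y^{-1}(\Gamma)$. Take $z\in U_\Gamma$ and $w:=z-y(z)$. The optimality condition gives $y(w+y')=y'$ for all $y'\in\Gamma$.

Suppose that $z'\in U_\Gamma\cap(z+L_\Gamma)$, and put $w':=z'-y(z')$. Then $w-w'\in L_\Gamma$. Moreover, $\nabla\psi(w)$ and $\nabla\psi(w')$ agree on $L_\Gamma$, since both are subgradients of $q$ along $\Gamma$. Strict convexity forces $w=w'$. Therefore

$$U_\Gamma\cap(z+L_\Gamma)=w+\Gamma,\qquad y(w+y')=y'\quad(y'\in\Gamma). \tag{2.3}$$

Assertion (a) follows by Fubini's theorem.

For $\theta>0$, let $\Phi(z):=z+\theta y(z)$. The point $(1+\theta)y(z)$ solves (2.2) at $\Phi(z)$ when $q$ is replaced by $(1+\theta)q(\cdot/(1+\theta))$. Thus $\Phi(z)$ determines $y(z)$, and $\Phi$ is injective. On $U_\Gamma$, the map $\Phi$ dilates each slice (2.3) by the factor $1+\theta$ and induces a translation of $E/L_\Gamma$. Applying Fubini's theorem and summing over the cells, we obtain

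$$\int_E(1+\theta)^{N(z)}\rho\big(z+\theta y(z)\big)\,dz=\int_{\Phi(E)}\rho\le1.$$

Equality holds at $\theta=0$. Taking the right derivative there gives $\int N\rho\le-\int\partial_{y(z)}\rho(z)\,dz\le J_K(\rho)$. □

## 3. The Slater and almost sure FM qualifications

Let $Y$ be a Banach space and $T:X\to Y$ a nonzero bounded linear operator. Put $K_T:=T^*(B_{Y^*})$ and

$$h(T):=\sup\{h(K_T\cap E,B_E):\ E\text{ is a finite-dimensional subspace of }T^*(Y^*)\}, \tag{3.1}$$

where $E$ carries the norm of $X^*$. The set $K_T$ is weak\* compact. By the Hahn–Banach theorem, it is the polar of $\{x:\|Tx\|\le1\}$.

**DEFINITION 3.1.** *A point $x_0$ is*

(a) *a $T$-Slater point, of radius $r>0$, if $F(x_0)<0$ and $F(x)\le0$ whenever $\|T(x-x_0)\|\le r$;*

(b) *a $T$-quasi Slater point if the functions $f_i$ vanishing at $x_0$ are affine, their gradients generate a weak\* closed convex cone, and $x_0$ is a $T$-Slater point of the remaining constraints.*

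Part (b) is modeled on [14, Definition 3.1].

*Remark 3.1.* Suppose that $f_i=g_i\circ T$, where the continuous convex functions $g_i$ satisfy **USC** on $Y$. Then $\sup_ig_i$ is finite, convex and lsc on a Banach space, hence continuous. So every point with $F(x_0)<0$ is a $T$-Slater point.

**DEFINITION 3.2.** *The system (1.1) is almost surely FM for $f$ if $\kappa_f(c)<\infty$ for almost every $c\in X^*$.*

We begin by linearizing the constraints.

**LEMMA 3.3.** *Suppose that **USC** holds on $C$ and that $0\in C$ is a $T$-Slater point of radius $r$ for a nonempty subsystem $\{f_i:i\in I_0\}$. Let $B$ be the weak\* closure of $\bigcup_{i\in I_0}S_i^\circ$, where $S_i^\circ:=\{a\in X^*:\langle a,x\rangle\le1\text{ on }S_i\}$. Then:*

(a) *$B\subseteq r^{-1}K_T$, and $\bigcap_{i\in I_0}S_i=\{x:\langle a,x\rangle\le1\text{ for all }a\in B\}$.*

(b) *For each $a\in B$ there is $i\in I$ such that $\langle a,x\rangle\le1$ on $C\cap S_i$. If $f_i(0)<0$, then $\langle a,x\rangle-1\le\mu f_i(x)$ on $C$ for some $\mu\ge0$.*

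*Proof.* Assertion (a) follows from the bipolar theorem. For (b), take $a_n\in S_{i_n}^\circ$ with $i_n\in I_0$, $a_n\to a$ weak\*, and $i_n\to i$. For $x\in C\cap S_i$ and $0<\tau<1$,

$$\limsup_nf_{i_n}(\tau x)\le\tau f_i(x)+(1-\tau)\sup_{j\in I_0}f_j(0)<0.$$

Hence $\langle a,\tau x\rangle\le1$, and we let $\tau\to1$. The last statement is the multiplier rule for one convex constraint with a Slater point. □

The first main theorem shows that $h(T)$ takes over the role of the dimension in Carathéodory's theorem.

**THEOREM 3.4.** *Suppose that $h(T)<\infty$. There is a probability measure $\nu$ on $B_{X^*}$, depending only on $T$, with the following property. Let (1.1) satisfy **USC** on $C$ and have a $T$-Slater point $x_0\in C\cap\operatorname{dom}f$ of radius $r$. Put $\Delta(c):=f(x_0)-\langle c,x_0\rangle-v(c)$. Then, for all $\delta,L>0$,*

$$\int_{\{c:\ \Delta(\delta c)<L\}}\kappa_f(\delta c)\,d\nu(c)\le\frac{L\,h(T)}{r\delta}. \tag{3.2}$$

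*In particular, (1.1) is almost surely FM for $f$.*

*Proof.* Let $\{d_k\}$ be weak\* dense in $K_T$, and put $E_k:=\operatorname{span}\{d_1,\dots,d_k\}$. Choose probability measures $\nu_k$ on $B_{E_k}$ whose $C^1$ densities satisfy $J_{K_T\cap E_k}(\rho_k)\le h(T)+1/k$. Let $\nu$ be a subsequential weak limit of $\{\nu_k\}$ on the compact metric space $(B_{X^*},\text{weak}^*)$.

By translating, and dividing $f$ by $\delta$, we may assume that $x_0=0$, $f(0)=0$ and $\delta=1$. Then $\Delta=-v$. Let $B$ be given by Lemma 3.3 with $I_0=I$. Choose $x_1=0,x_2,\dots$ in $C\cap\operatorname{dom}f$ so that the points $(x_l,f(x_l))$ are dense in the graph of $f$ over this set.

*Step 1: finite-dimensional models.* Fix $n$, and put

$$Rc:=(\langle c,x_l\rangle)_{l\le n},\qquad V:=R\Big(\bigcup_kE_k\Big),\qquad\psi_0(z):=\max_{l\le n}\{z_l-f(x_l)\}.$$

Since $x_1=0$, we have $\psi_0\ge0$ on $V$. Choose a finite set $B_n\subseteq\{d_k/r:k\ge1\}$ such that $RB_n$ and $RB$ are within Hausdorff distance $1/n$ in the maximum norm. On $V$, define

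$$q(y):=\min\Big\{\sum_{a\in B_n}\lambda_a:\ \lambda\ge0,\ \sum_a\lambda_a\le L,\ \sum_a\lambda_aRa=y\Big\}.$$

Choose a differentiable, strictly convex $\psi$ on $V$ with $|\psi-\psi_0|\le1/n$ on the bounded set $(V\cap RB_{X^*})-\operatorname{dom}q$. Let $N$ be the cell dimension for $(\psi,q)$, and put $N_n(c):=N(Rc)$. This function is lsc on the weak\* closed set $\{c\in B_{X^*}:Rc\in V\}$, which carries $\nu$ and every $\nu_k$.

For large $k$, we have $RE_k=V$ and $\operatorname{dom}q\subseteq(L/r)R(K_T\cap E_k)$. Lemmas 2.3(b) and 2.4(b) give $\int N_n\,d\nu_k\le(L/r)(h(T)+1/k)$. By lower semicontinuity,

$$\int N_n\,d\nu\le Lh(T)/r. \tag{3.3}$$

*Step 2: approximate multipliers.* Fix $c$ at which all $N_n$ are defined and $\Delta(c)<L$. Linear programming duality gives

$$\min_{\lambda\ge0}\Big\{\psi_0\Big(Rc-\sum_{a\in B_n}\lambda_aRa\Big)+\sum_a\lambda_a\Big\}=\max_\pi\sum_{l\le n}\pi_l\big(\langle c,x_l\rangle-f(x_l)\big), \tag{3.4}$$

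where $\pi$ runs over the probability vectors for which $x:=\sum_l\pi_lx_l$ satisfies $\langle a,x\rangle\le1$ for all $a\in B_n$.

For such $x$, we have $\langle a,x\rangle\le1+1/n$ on $B$, so $x/(1+1/n)\in A$ by Lemma 3.3(a). Since $f$ is convex and $f(0)=0$, the value in (3.4) is at most $(1+1/n)\Delta(c)$. For large $n$, a minimizing $\lambda$ therefore has total mass less than $L$, and $y:=y(Rc)$ satisfies

$$\psi_0(Rc-y)+q(y)\le(1+1/n)\Delta(c)+2/n<L. \tag{3.5}$$

In particular, $q(y)<L$. So there is an optimal representation $y=\sum_{j=1}^k\lambda_jRa_j$ with $\lambda_j>0$ and the vectors $Ra_j$ linearly independent. The convex function $\lambda'\mapsto q(\sum_j\lambda_j'Ra_j)-\sum_j\lambda'_j$ is nonpositive near $\lambda$ and zero at $\lambda$, so it vanishes near $\lambda$. Thus $q$ is affine on a relatively open $k$-dimensional convex set containing $y$, and $k\le N_n(c)$.

Replace each $a_j$ by $a_j'\in B$ with $\|Ra_j-Ra_j'\|_\infty\le1/n$. Then (3.5) yields

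$$f(x_l)-\langle c,x_l\rangle+\sum_{j=1}^k\lambda_j(\langle a'_j,x_l\rangle-1)\ge v(c)-\frac{2L+2}{n}\qquad(l\le n). \tag{3.6}$$

*Step 3: passage to the limit.* Suppose that $k_0:=\liminf_nN_n(c)$ is finite. Along a subsequence, (3.6) has at most $k_0$ terms, the weights converge in $[0,L]$, and the functionals converge weak\* in $B$. The limiting inequality holds at every $x_l$, and hence on $C$. Lemma 3.3(b) turns it into (2.1) with at most $k_0$ indices. Thus $\kappa_f(c)\le\liminf_nN_n(c)$, and (3.2) follows from (3.3) and Fatou's lemma.

Since $L$ is arbitrary and $\kappa_f=0$ where $\Delta=\infty$, we have $\nu\{\kappa_f=\infty\}=0$. Applying this to $f-\langle\bar c,\cdot\rangle$ for each $\bar c\in X^*$ shows that $\{\kappa_f=\infty\}$ is negligible. □

The converse needs three lemmas. The first turns a lower bound on the Cheeger constant into a convex function whose curvature is large at nearly every point of a ball. The set $K$ need not have interior points.

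**LEMMA 3.5.** *Let $E,K,\Omega$ be as in Section 2, let $H,\eta>0$, and suppose that $h(K,2\Omega)>H+3$. Then there are a smooth convex $g:E^*\to\mathbb R$ with $\nabla g(E^*)\subseteq K$, and a nonnegative Lipschitz $\psi\in C^2(E)$ with everywhere positive definite Hessian, such that*

$$\operatorname{tr}\big(\nabla^2g(\nabla\psi)\,\nabla^2\psi\big)\ge H \tag{3.7}$$

*on $\Omega$, outside a set of volume at most $\eta$.*

*Proof.* Identify $E$ and $E^*$ with $\mathbb R^d$, with Euclidean norm $|\cdot|$, and put $t:=H+3$. By mollifying a multiple of the distance to $\frac32\Omega$, choose a smooth convex $\omega\ge0$ with bounded derivatives of positive order, such that $\omega=0$ on $\Omega$ and $\omega\ge t$ outside $2\Omega$.

Let $\sigma_K$ be the support function of $K$. For $\varepsilon>0$, mollify $\sigma_K$ with a sufficiently narrow even kernel. This gives a smooth convex $g\ge\sigma_K$ with $g(0)\le\varepsilon$, $\nabla g\in K$, and bounded derivatives of positive order. Put $G:=g+\frac\varepsilon2|\cdot|^2$ and consider

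$$u-\operatorname{div}\big(\nabla G(\nabla u)\big)=\omega\quad\text{on }\mathbb R^d. \tag{3.8}$$

*Existence.* On a large Euclidean ball, minimize $\int\big(G(\nabla u)+\frac12(u-\omega)^2\big)$ with boundary values $\omega$. The function $\omega$ is a subsolution, and $\omega+M$ is a supersolution for $M:=\sup\operatorname{div}(\nabla G(\nabla\omega))<\infty$. By comparison,

$$0\le u-\omega\le M. \tag{3.9}$$

The equation is uniformly elliptic, and the oscillation of $u$ on unit balls is uniformly bounded. Caccioppoli's inequality bounds $\nabla u$ locally in $L^2$. The De Giorgi–Nash estimate, applied to the first derivatives, and the Schauder estimate [8, Theorems 8.24 and 6.2] then bound $\nabla u$ and $\nabla^2u$ in a local Hölder norm. These bounds are uniform at distance at least $1$ from the boundary. Letting the radius tend to infinity, we obtain a $C^2$ solution of (3.8) that satisfies (3.9) and has bounded gradient and Hessian.

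*Convexity.* We use Korevaar's argument [11]. By (3.9), the function

$$\Theta(x,y):=2u\big(\tfrac{x+y}2\big)-u(x)-u(y)$$

is bounded above. Let $(x_k,y_k)$ maximize $\Theta-k^{-1}(1+|x|^2+|y|^2)^{1/2}$, and put $z_k:=(x_k+y_k)/2$. Then $\Theta(x_k,y_k)\to\sup\Theta$. Along a subsequence, the first-order conditions show that the gradients of $u$ at $x_k,y_k,z_k$ have a common limit $\xi$. We may also assume that the Hessians converge to $Q_x,Q_y,Q_z$. The second-order condition in the directions $(e,e)$ gives $2Q_z-Q_x-Q_y\preceq0$. By (3.8) and the convexity of $\omega$,

$$\sup\Theta\le\operatorname{tr}\big(\nabla^2G(\xi)(2Q_z-Q_x-Q_y)\big)\le0.$$

Hence $u$ is convex. Together with (3.9), this gives $\operatorname{Lip}u\le\operatorname{Lip}\omega$, a bound independent of $\varepsilon$.

*Curvature.* The function $\rho:=(t-u)_+$ is supported in $2\Omega$, because $u\ge\omega$. Also $\langle\nabla G(\xi),\xi\rangle\ge g(\xi)-g(0)\ge\sigma_K(\xi)-\varepsilon$ for all $\xi$. Testing (3.8) with $\rho$ gives

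$$t\int\rho\ \ge\int(u-\omega)\rho=\int_{\{u<t\}}\langle\nabla G(\nabla u),\nabla u\rangle\ \ge\ h(K,2\Omega)\int\rho-\varepsilon\operatorname{vol}(2\Omega).$$

Thus $\int\rho=O(\varepsilon)$, and the set $\{u<H+2\}$ has volume $O(\varepsilon)$. Furthermore, $\operatorname{tr}\nabla^2u\ge0$, and the divergence theorem gives $\int_\Omega\varepsilon\operatorname{tr}\nabla^2u=O(\varepsilon)$. So on $\Omega$, outside a set of volume $O(\varepsilon)$,

$$\operatorname{tr}\big(\nabla^2g(\nabla u)\nabla^2u\big)=u-\varepsilon\operatorname{tr}\nabla^2u\ge H+1.$$

Fix $\varepsilon$ so that this volume is at most $\eta$. Then $\psi(z):=u(z)+\varepsilon'(1+|z|^2)^{1/2}$ has the required properties for small $\varepsilon'>0$. □

The second lemma passes to finitely many linear constraints. For a finite set $P\subseteq E$, a function $b:P\to\mathbb R$ and $\Lambda>0$, put

$$q_\Lambda(y):=\min\Big\{\sum_{a\in P}\mu_ab(a):\ \mu\ge0,\ \sum_a\mu_a=\Lambda,\ \sum_a\mu_aa=y\Big\}. \tag{3.10}$$

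**LEMMA 3.6.** *Let $j\ge1$ and $0<\tau\le1$. Suppose that $K\subseteq B_E$ and $h(K,B_E)>42j^2$. Then there are a nonnegative, Lipschitz, differentiable and strictly convex $\psi$, a finite set $P\subseteq K$, and $b:P\to\mathbb R$ with the following property. For all $\Lambda\in[1/j,j]$ and $z_0\in jB_E$, the cell dimension $N$ for $(\psi,q_\Lambda)$ vanishes on at most half of the volume of $z_0+\tau B_E$.*

*Proof.* Apply Lemma 3.5 with $\Omega=3jB_E$, $H=4j$ and $\eta=\frac18\operatorname{vol}(\tau B_E)$. This is allowed because $h(K,2\Omega)>7j$. Let $g_n$ be the maximum of the tangent planes of $g$ at the first $n$ points of a dense sequence. Then $g_n\to g$ locally uniformly, and $g_n=\max_{a\in P_n}\{\langle a,\cdot\rangle-b_n(a)\}$ with $P_n\subseteq K$ finite. For $(P_n,b_n)$ we have $q_\Lambda=(\Lambda g_n)^*$, so the optimality condition in (2.2) reads

$$y\in\Lambda\,\partial g_n(\nabla\psi(w)),\qquad w=z-y. \tag{3.11}$$

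Suppose that no $(P_n,b_n)$ works. Then there are $\Lambda_n\in[1/j,j]$ and balls $O_n$ of the stated form such that $U_n:=\{z\in O_n:N(z)=0\}$ fills more than half of $O_n$. We may assume that $\Lambda_n\to\Lambda$ and that $O_n$ converges to a ball $O$.

Let $W_n:=\{z-y(z):z\in U_n\}\subseteq\Omega$. On $U_n$, the map $y$ takes finitely many values, so $W_n$ is obtained by translating finitely many pieces of $U_n$. By (3.11), two translated pieces can overlap only at points $w$ for which $g_n$ is not differentiable at $\nabla\psi(w)$. These points form a null set, since $\nabla\psi$ is a diffeomorphism onto its image. Hence $\operatorname{vol}W_n>\frac12\operatorname{vol}O$.

Define $\Phi(w):=w+\Lambda\nabla g(\nabla\psi(w))$. By convergence of subgradients [19, Theorem 24.5], every cluster point of a sequence $w_n\in W_n$ lies in the compact set $W:=\Phi^{-1}(O)\subseteq\Omega$. Thus $W_n$ eventually lies in any neighborhood of $W$, and $\operatorname{vol}W\ge\frac12\operatorname{vol}O$.

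The map $\Phi$ is injective, because $\Phi(w)=z$ means that $z-w$ is the unique minimizer of $\psi(z-\cdot)+(\Lambda g)^*$. A product of two positive semidefinite matrices has nonnegative eigenvalues. So $\det D\Phi\ge1$ everywhere, and $\det D\Phi\ge1+\Lambda H\ge4$ wherever (3.7) holds. Consequently,

$$\operatorname{vol}O\ge\int_W\det D\Phi\ge4\big(\tfrac12-\tfrac18\big)\operatorname{vol}O,$$

a contradiction. □

The third lemma splits off infinitely many independent blocks.

**LEMMA 3.7.** *Suppose that $h(T)=\infty$. Take $e\in\frac12K_T$ and $\bar x\in X$ with $\langle e,\bar x\rangle=1$, and put $X_0:=\mathbb R\bar x$ and $G_0:=\mathbb Re$. For $j\ge1$, there are finite-dimensional subspaces $X_j\subseteq X$ and $G_j\subseteq X^*$, and compact convex symmetric sets $K_j\subseteq G_j\cap2^{-j-1}K_T$, such that:*

(a) *$G_k$ annihilates $X_j$ whenever $k\ne j$;*

(b) *the restriction map $R_j:X^*\to X_j^*$ maps $G_j$ bijectively onto $X_j^*$;*

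(c) *$h(R_jK_j,B_{X_j^*})>42j^2$.*

*Proof.* Write $h_E:=h(K_T\cap E,B_E)$. We first show that, for each finite-dimensional $X'\subseteq X$, the numbers $h_E$ are unbounded over subspaces $E$ of $Z:=T^*(Y^*)\cap(X')^\perp$.

Let $W$ be a finite-dimensional complement of $Z$ in $T^*(Y^*)$, and let $\Pi$ be the projection onto $W$ along $Z$. Since $\Pi y$ depends only on $y|_{X'}$, the set $\Pi K_T$ is bounded. Hence $K_T\subseteq M\big((K_T\cap Z)+(K_T\cap W)\big)$ for some $M$. Given $E\subseteq T^*(Y^*)$, put $E':=(\mathrm{id}-\Pi)E\subseteq Z$. Product densities on $\frac12B_{E'}+\frac12B_W$, together with Lemma 2.3(a), give $h_E\le4M(h_{E'}+h_W)$. This proves the claim.

Now proceed by induction. Put $\bar X:=\sum_{k<j}X_k$ and $\bar G:=\sum_{k<j}G_k$. Choose a finite-dimensional $X'\supseteq\bar X$ with $\|z|_{X'}\|\ge\frac12\|z\|$ for $z\in\bar G$. By the claim, choose $E\subseteq T^*(Y^*)\cap(X')^\perp$ with $h_E>2^{j+4}\cdot42j^2$.

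For $y\in E$ and $z\in\bar G$, we have $\|z\|\le2\|y-z\|$. Hence $\operatorname{dist}(y,\bar G)\ge\frac13\|y\|$. This distance is the norm of $y$ on the annihilator of $\bar G$ in $X$. So that annihilator contains a finite-dimensional $X_j$ with $\|R_jy\|\ge\frac14\|y\|$ for all $y\in E$.

Since $\bar G$ separates the points of $\bar X$, we have $X_j\cap\bar X=\{0\}$. Thus $R_j$ maps $\bar X^\perp$ onto $X_j^*$, and $E$ extends to a subspace $G_j\subseteq\bar X^\perp$ satisfying (b). Put $K_j:=2^{-j-1}(K_T\cap E)$. Then (a) holds, and Lemma 2.3(a) gives $h(R_jK_j,B_{X_j^*})\ge\frac18\,2^{-j-1}h_E>42j^2$. □

We can now prove the second main theorem.

**THEOREM 3.8.** *Suppose that $h(T)=\infty$. Then there are a compact metric space $I$, a linear system*

$$\langle a(i),x\rangle\le b(i)\quad(i\in I),\qquad C=X,$$

*with norm-continuous coefficients, and a proper lsc convex function $f$, such that:*

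(a) *$0\in\operatorname{dom}f$ is a $T$-Slater point;*

(b) *problem (1.2) has an optimal solution for every $c$;*

(c) *$\kappa_f(c)=\infty$ for almost every $c$.*

*Proof.* We may assume that $\|T\|\le1$. Take the blocks of Lemma 3.7. For $j\ge0$, let $\zeta_j\in G_j$ be independent random vectors such that $R_j\zeta_j$ is uniform on $\tau_jB_{X_j^*}$. Choose $\tau_j\le1$ so small that $\|\zeta_j\|\le2^{-j}$, and put $\zeta:=\sum_j\zeta_j$.

*Step 1: the system and the objective.* For $j\ge1$, apply Lemma 3.6 to $R_jK_j\subseteq X_j^*$ and $\tau_j$, obtaining $\psi_j,P_j,b_j$. Multiplying $\psi_j$ and $b_j$ by a common positive number changes neither the minimizers (2.2) nor the cells. We may therefore assume that

$$\sum_j\psi_j(0)<\infty,\qquad\sum_j\operatorname{Lip}\psi_j\le\tfrac14,\qquad\sum_j\max|b_j|\le\tfrac14. \tag{3.12}$$

Let $I:=\{-1,1\}\times\prod_{j\ge1}P_j$. For $i=(i_0,i_1,\dots)$, let $\tilde\imath_j\in K_j$ be the point with $R_j\tilde\imath_j=i_j$, and put

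$$a(i):=i_0e+\sum_{j\ge1}\tilde\imath_j\in K_T,\qquad b(i):=1+\sum_{j\ge1}b_j(i_j)\ge\tfrac34.$$

Both maps are continuous, and $0$ is a $T$-Slater point. Define

$$\Psi(c):=3|\langle c,\bar x\rangle|+\sum_{j\ge1}\psi_j(R_jc),\qquad f(x):=\sup_{c\in X^*}\{\langle c,x\rangle-\Psi(c)\}.$$

By (3.12), $\Psi$ is finite and has at each point a subgradient belonging to $X$. Hence $f^*=\Psi$. Since $\Psi\ge0$, the value $f(0)$ is finite. Also, $\operatorname{dom}f$ lies in the compact convex set $[-3,3]\bar x+\sum_j(\operatorname{Lip}\psi_j)B_{X_j}$, whose support function dominates $\Psi-\Psi(0)$. This proves (a) and (b).

*Step 2: the form of a finite multiplier.* Suppose that $\lambda$ is a finite multiplier for $c$ and that $c_0:=\langle c,\bar x\rangle\ne0$. By weak duality, $\lambda$ minimizes, among all finitely supported nonnegative families, the function

$$\Psi\Big(c-\sum_i\lambda_ia(i)\Big)+\sum_i\lambda_ib(i)=3\Big|c_0-\sum_i\lambda_ii_0\Big|+\Lambda+D(\lambda),$$

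where $\Lambda:=\sum_i\lambda_i$ and

$$D(\lambda):=\sum_{j\ge1}\Big[\psi_j\Big(R_jc-\sum_i\lambda_ii_j\Big)+\sum_i\lambda_ib_j(i_j)\Big].$$

The weight of each index can be shared between the two values of $i_0$ without changing $D$. Hence $\lambda$ also minimizes $3(|c_0|-\Lambda)_++\Lambda+D(\lambda)$. By (3.12), $D$ is $\frac12$-Lipschitz in the $\ell_1$ norm. If $\Lambda>|c_0|$, removing a little mass lowers the value, and if $\Lambda<|c_0|$, adding a little mass lowers it. Thus $\Lambda=|c_0|$.

The $j$th term of $D$ depends only on the $j$th marginal of $\lambda$. This marginal can be replaced by any measure of mass $\Lambda$ on $P_j$, keeping the other marginals and a finite support, by splitting each atom proportionally. So each term is minimized separately, and

$$\sum_i\lambda_ii_j=y_j(c)\qquad(j\ge1),$$

where $y_j(c)$ solves (2.2) at $R_jc$ for $\psi_j$ and the function (3.10) built from $P_j$, $b_j$ and $\Lambda=|c_0|$. Consequently, if $\kappa_f(c)\le k$, then for every $n$,

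$$(y_1(c),\dots,y_n(c))\text{ lies in the span of at most }k\text{ points of }P_1\times\dots\times P_n. \tag{3.13}$$

*Step 3: finite multipliers have probability zero.* Fix $\bar c\in X^*$, and let $c=\bar c+\zeta$. Condition on $\zeta_0$. This fixes $\Lambda=|c_0|$, which is almost surely positive. The vectors $R_jc=R_j\bar c+R_j\zeta_j$, $j\ge1$, are independent and have densities.

Let $N_j$ be the dimension of the cell containing $y_j(c)$. For large $j$, we have $\Lambda\in[1/j,j]$ and $\|R_j\bar c\|\le j$, so Lemma 3.6 gives $\mathbb P(N_j\ge1)\ge\frac12$. By independence, $\sum_jN_j=\infty$ almost surely.

Apply Lemma 2.4(a) to the direct sum of the first $n$ blocks, whose cells are products of cells. Only finitely many subspaces occur in (3.13). Hence, for all $n$ and $k$, the event that $N_1+\dots+N_n>k$ and (3.13) holds has probability zero. It follows that $\kappa_f(\bar c+\zeta)=\infty$ almost surely. Since $\bar c$ is arbitrary, $\{\kappa_f<\infty\}$ is negligible. □

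Theorems 3.4 and 3.8 together give the characterization.

**THEOREM 3.9.** *Let $X$ be a separable Banach space and $T$ a nonzero bounded linear operator from $X$ to a Banach space. The following are equivalent:*

(i) *$h(T)<\infty$.*

(ii) *For every proper convex $f$, every system (1.1) that satisfies **USC** on $C$ and has a $T$-Slater point in $C\cap\operatorname{dom}f$ is almost surely FM for $f$.*

(iii) *For every proper lsc convex $f$ and every continuous linear system over a compact metric space, with $C=X$ and a $T$-Slater point in $\operatorname{dom}f$, the set $\{c:\kappa_f(c)<\infty\}$ is not negligible.*

The following two examples show that neither the exceptional set nor the operator $T$ can be dispensed with.

**EXAMPLE 3.1.** Let $a:[0,1]^m\to X^*$ be Hölder continuous with infinite-dimensional span. Consider the system $\langle a(t),x\rangle\le1$, with $C=X$ and $f=0$. On the closed convex hull $M$ of the range of $a$, we have $v\ge-1$. A point of $M$ with a finite multiplier must lie in one of the compact sets $\{\sum_{j\le k}\lambda_ja(t_j):0\le\lambda_j\le k,\ t_j\in[0,1]^m\}$. These sets have finite Hausdorff dimension, while every nonempty relatively open subset of $M$ contains a homothetic copy of $M$. By Baire's theorem, some $c\in M$ has no finite multiplier. So the system is not FM, however smooth $a$ is.

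**EXAMPLE 3.2.** If $\dim X=\infty$ and $T$ is the identity, Lemma 2.3(c) gives $h(T)=\infty$. Thus, in every infinite-dimensional separable Banach space, **USC** and the ordinary Slater condition, which are the hypotheses of [14, Theorem 3.6], allow finite multipliers to fail for almost every $c$.

## 4. Applications

We first decide the criterion for two classes of operators, and then turn to duality.

### 4.1. Diagonal and smoothing operators

Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian variables.

**PROPOSITION 4.1.** *Suppose that $u_k\in X^*$ and $y_k\in Y$ satisfy $T^*y^*=\sum_k\langle y^*,y_k\rangle u_k$ in norm for each $y^*\in Y^*$. Put*

$$\alpha:=\sup_n\mathbb E\Big\|\sum_{k\le n}\gamma_ku_k\Big\|,\qquad\beta:=\sup_n\mathbb E\Big\|\sum_{k\le n}\gamma_ky_k\Big\|.$$

*Then $h(T)\le32\alpha\beta+16\|T\|$.*

*Proof.* Assume that $\alpha,\beta<\infty$, and let $E$ be as in (3.1). Choose $y_1^*,\dots,y_l^*\in B_{Y^*}$ so that $P:=\operatorname{conv}\{\pm T^*y_i^*\}$ satisfies $P\subseteq K_T\cap E\subseteq2P$. Given $\varepsilon>0$, take $n$ so that the remainders $r_i:=T^*y_i^*-\sum_{k\le n}\langle y_i^*,y_k\rangle u_k$ have norm at most $\varepsilon^2$.

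The Gaussian vector

$$\sum_{k\le n}\gamma_ku_k+\varepsilon^{-1}\sum_{i\le l}\gamma_{n+i}r_i$$

has a density $\rho$ on a finite-dimensional space $G\supseteq E$, and its mean norm is at most $\alpha':=\alpha+l\varepsilon$. The direction $T^*y_i^*$ is the image of the coefficient vector $((\langle y_i^*,y_k\rangle)_{k\le n},\varepsilon e_i)$. So Lemma 2.3(b) gives $J_P(\rho)\le\beta':=\beta+l\varepsilon$.

Let $\chi(z):=\min\{1,(2-\|z\|/(2\alpha'))_+\}$. Then $\chi\rho$ is supported in $4\alpha'B_G$, has mass at least $\frac12$, and satisfies $J_P(\chi\rho)\le\beta'+\|T\|/(2\alpha')$. Hence $h(P,B_G)\le8\alpha'\beta'+4\|T\|$. By Lemma 2.3(a), $h(K_T\cap E,B_E)\le4h(P,B_G)$. Now let $\varepsilon\to0$. □

The bound is informative in $\mathbb R^n$ too. For the identity from $\ell_1^n$ to $\ell_\infty^n$, it gives $h(T)\le64\log(2n)+16$, so the factor $h(T)$ in (3.2) is only logarithmic in the number of variables.

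**COROLLARY 4.2.** *Let $1<p<\infty$ and $1\le q<\infty$. Let $T:\ell_p\to\ell_q$ be a bounded diagonal operator with entries $\sigma_k>0$. Then*

$$h(T)<\infty\iff\sum_k\sigma_k^\theta<\infty,\qquad\text{where }\ \frac1\theta=1-\frac1p+\frac1q.$$

*Proof.* Let $p'$ be the exponent conjugate to $p$. If the sum is finite, apply Proposition 4.1 with $u_k=\sigma_k^{\theta/p'}e_k$ and $y_k=\sigma_k^{\theta/q}e_k$.

Conversely, let $\rho$ be a $C^1$ density supported in the unit ball of $E=\ell_{p'}^n$, and put $w_k:=\int|\partial_k\rho|$. The $k$th marginal density is at most $w_k/2$, so $\int|z_k|\rho\ge1/(2w_k)$. Jensen's inequality gives $\|(1/w_k)\|_{p'}\le2$ and $J_{K_T\cap E}(\rho)\ge\|(\sigma_kw_k)\|_q$. By Hölder's inequality, $(\sum_{k\le n}\sigma_k^\theta)^{1/\theta}\le2h(T)$. □

Now let $\mathbb T^m$ be the $m$-dimensional torus and $\mathcal C^s$, $s>0$, its Hölder–Zygmund space. For noninteger $s$, this is the usual Hölder space. Call $T:X\to C(\mathbb T^m)$ *$s$-smoothing* if it maps $X$ boundedly into $\mathcal C^s$.

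Recall that $X^*$ has type $p\in[1,2]$ if $\mathbb E\|\sum_k\gamma_ku_k\|\le M(\sum_k\|u_k\|^p)^{1/p}$ for some $M$ and all finite families $u_k\in X^*$. Let $p(X^*)$ be the supremum of such $p$. The Maurey–Pisier theorem [15] states that an infinite-dimensional $X^*$ contains $2$-isomorphic copies of $\ell_{p(X^*)}^n$ for all $n$.

**THEOREM 4.3.** *Let $X$ be infinite-dimensional. Then $h(T)<\infty$ for every $s$-smoothing operator $T:X\to C(\mathbb T^m)$ if and only if $s>m/p(X^*)$.*

*Proof.* Write $p:=p(X^*)$, and let $M$ denote constants. We use a sufficiently regular periodic orthogonal wavelet basis $\{\phi_{j,k}:j\ge0,\ k\in V_j\}$; see [17]. It can be normalized so that

$$2^{jm}\le|V_j|\le M2^{jm},\qquad\int\phi_{j,k}^2=2^{-jm},\qquad\int|\phi_{j,k}|\le M2^{-jm},\qquad\sum_{k}|\phi_{j,k}|\le M.$$

The $\mathcal C^s$ norm of $\sum z_{j,k}\phi_{j,k}$ is then equivalent to $\sup2^{js}|z_{j,k}|$.

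Suppose that $s>m/p$ and that $T$ is $s$-smoothing. Then $Tx=\sum\langle w_{j,k},x\rangle\phi_{j,k}$ with $\|w_{j,k}\|\le M2^{-js}$, and the series converges in operator norm. Choose a type $p_1$ of $X^*$ and $\varepsilon>0$ with $s>m/p_1+\varepsilon$. For the vectors $2^{j\varepsilon}w_{j,k}$ and $2^{-j\varepsilon}\phi_{j,k}$, the quantities in Proposition 4.1 satisfy

$$\alpha\le M\sum_j2^{j(\varepsilon+m/p_1-s)}<\infty,\qquad\beta\le M\sum_j2^{-j\varepsilon}\sqrt{j+1}<\infty.$$

Hence $h(T)<\infty$.

For the converse, it suffices to treat $s=m/p$. For each $n\ge0$, choose $e_{j,k}\in X^*$, indexed by $2^n\le j<2^{n+1}$ and $k\in V_j$, such that

$$\|(z_{j,k})\|_p\le\Big\|\sum z_{j,k}e_{j,k}\Big\|\le2\|(z_{j,k})\|_p.$$

Let $E_n$ be their span. The operator $Tx:=\sum_{j\ge1}\sum_k2^{-js}\langle e_{j,k},x\rangle\phi_{j,k}$ is $s$-smoothing, and $T^*(\phi_{j,k}\,dt)=2^{-js-jm}e_{j,k}$.

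For $z=\sum z_{j,k}e_{j,k}\in E_n$, put $\phi_z:=\sum2^{jm/p}z_{j,k}\phi_{j,k}$. Riesz–Thorin interpolation between the exponents $1$ and $2$ gives

$$\|\phi_z\|_{L^1}\le\|\phi_z\|_{L^p}\le M\|(z_{j,k})\|_p\le M\|z\|,$$

with $M$ independent of $n$. So the linear map

$$Wz:=M^{-1}T^*(\phi_z\,dt)=M^{-1}\sum2^{-jm}z_{j,k}e_{j,k}$$

sends $B_{E_n}$ into $K_T\cap E_n$. Its trace is at least $2^n/M$, and Lemma 2.3(c) gives $h(T)=\infty$. □

For $X=L^r[0,1]$ with $1<r<\infty$, the threshold is $m\max\{\frac12,1-\frac1r\}$. For $X=L^1[0,1]$ and $X=C[0,1]$, it is $m$. Above the threshold, Remark 3.1 shows that Theorem 3.4 covers the state constraints $g(t,(Tx)(t))\le0$, with $g$ continuous and convex in its second argument, under the ordinary Slater condition. At or below it, the failing system comes from Theorem 3.8 and need not have this pointwise form.

### 4.2. Strong Lagrangian duality and Farkas lemma

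The next theorem is an almost sure counterpart, in Banach spaces, of the duality results in [14, Section 4.2].

**THEOREM 4.4.** *Let $h(T)<\infty$, and let **USC** hold on $C$. Suppose that a point $x_0\in C\cap\operatorname{dom}f$ is either a $T$-Slater point, or a $T$-quasi Slater point that lies in $\operatorname{int}C$ and at which $f$ is continuous. Then, for almost every $c\in X^*$,*

$$v(c)=\max_{\lambda}\ \inf_{x\in C}\Big\{f(x)-\langle c,x\rangle+\sum_i\lambda_if_i(x)\Big\},$$

*where $\lambda\ge0$ is finitely supported. For the same $c$ and every $\alpha\in\mathbb R$, we have $f-c\ge\alpha$ on $A$ if and only if $f-c+\sum_i\lambda_if_i\ge\alpha$ on $C$ for some such $\lambda$.*

*Proof.* Both conclusions follow from $\kappa_f(c)<\infty$, so the first case is Theorem 3.4.

In the second case, assume that $x_0=0$. Let $A_1$ be the cone defined by the constraints active at $0$, and let $I_0$ be the set of the remaining indices. Take $B$ from Lemma 3.3, or $B=\{0\}$ if $I_0$ is empty. Apply Theorem 3.4 to the system $\langle a,x\rangle\le1$, $a\in B$, on $C\cap A_1$; its solution set is $A$. For almost every $c$, we obtain finitely many $a_j\in B$ and $\lambda_j\ge0$ such that

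$$f-c+\sum_j\lambda_j(\langle a_j,\cdot\rangle-1)\ge v(c)\quad\text{on }C\cap A_1.$$

We may assume that $v(c)$ is finite. Let $i_j$ be the index attached to $a_j$ by Lemma 3.3(b). If $i_j$ is active, the $j$th term is nonpositive on $C\cap A_1$ and can be dropped. Otherwise it is bounded above on $C$ by $\mu_jf_{i_j}$ for some $\mu_j\ge0$.

Thus $\varphi:=f-c+\sum_j\mu_jf_{i_j}$, extended by $+\infty$ outside $C$, is at least $v(c)$ on $A_1$ and is continuous at $0\in A_1$. Fenchel duality gives $w\in A_1^\circ$ with $\varphi+w\ge v(c)$ on $X$. By the closedness assumption and the bipolar theorem, $w$ is a finite nonnegative combination of the active functions $f_i$, which are linear. This yields (2.1). □

Read from the dual side, Theorem 3.4 gives sparse solutions of inverse problems with infinite-dimensional data.

**COROLLARY 4.5.** *Let $I$ be a compact metric space, and let $T:X\to C(I)$ satisfy $h(T)<\infty$. Let $\Psi:X^*\to\mathbb R$ be convex, weak\* lsc and bounded below. Then, for almost every $c\in X^*$, the problem*

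$$\min_\mu\ \Psi(c-T^*\mu)+\|\mu\|$$

*over signed Radon measures on $I$ has a finitely supported solution.*

*Proof.* Let $f(x):=\sup_{c\in X^*}\{\langle c,x\rangle-\Psi(c)\}$. Then $f^*=\Psi$ and $f(0)$ is finite. The system $\pm(Tx)(t)\le1$, $t\in I$, has $0$ as a $T$-Slater point. For every $\mu$ and every feasible $x$,

$$\Psi(c-T^*\mu)+\|\mu\|\ge\langle c,x\rangle-f(x).$$

So the infimum is at least $-v(c)$. By Theorem 3.4, a finite multiplier exists for almost every $c$. Attaching its weights, with the corresponding signs, to point masses gives a measure whose value is at most $-v(c)$. □
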